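# The Sample Complexity of Exact Model-X Knockoffs with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-X knockoffs control the False Discovery Rate (FDR) because the statistic of every null variable is exactly symmetric in sign. Koyuncu, Gittens and Yener showed that imputation retains this symmetry under their Missingness with Ignorable Response (MIR) condition. They asked whether MIR can be weakened and whether knowing the missingness mechanism helps. We determine the cost of dropping MIR for Gaussian designs, with lower bounds that hold for every way of computing the statistics.

Suppose entries are missing independently at rate $p$ and each row of the precision matrix has $k$ non-zero entries. If the mechanism is unknown, the number of samples needed is of order $(1-p^2)^{-k/2}$. If it is known, there is a sharp threshold at $p=1/2$. For $p\le 1/2$ the cost does not depend on $k$. For every $p>1/2$, a linear response requires $e^{\Omega(k)}$ samples and a logistic response requires $e^{\Omega(\sqrt k)}$. A design with condition number two attains all of these orders.

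## 1 Introduction

Model-X knockoffs [2] select variables when the distribution of $X=(X_1,\dots,X_d)$ is known and the conditional distribution of the response $Y$ is arbitrary. They control the expected fraction of selections that belong to the null set
$$\mathcal H_0=\{j: Y\perp X_j\mid X_{-j}\}.$$
The guarantee comes from one property: changing the sign of a null variable's statistic does not change the joint distribution of the statistics.

Missing values threaten this property, because a null variable can act as a proxy for an unobserved non-null one. Koyuncu, Gittens and Yener [1] give two ways to retain it. Complete-Case Analysis (CCA) works when data are Missing Completely At Random (MCAR), but at rate $p$ it keeps only a fraction $(1-p)^d$ of the rows. Imputation from the model for $X$ works when data are missing at random and satisfy MIR. That condition asks that the missing variables be independent of $Y$ given the observed ones, so it allows only null variables to be missing.

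Two directions for improvement are proposed in [1]. One is to preserve only the null set instead of the whole distribution. The other is to assume that the mechanism is known. We show how far both can go. We call a procedure *exact* if it has the sign symmetry for every response, and we place no other restriction on it. In particular, it may use the response, pool rows, or avoid imputation entirely.

Section 2 defines exact procedures and prepares the lower bounds. Section 3 proves these bounds and constructs procedures that match them. Section 4 works out an example, and Section 5 discusses limitations and earlier work.

Our contributions are to

- prove that, under an unknown mechanism, exact procedures have no power unless **two** rows jointly observe the whole neighborhood of a variable, and that such pairs suffice;
- prove a sharp threshold at missingness rate $1/2$ under a known mechanism;
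- show that, above the threshold, no response-free imputation can both preserve the null set and retain a non-negligible signal from a linear or logistic response when neighborhoods are large.

The lower bounds concern exact symmetry, which is the guarantee that [1] sets out to preserve. They do not rule out FDR control by other means. Indeed, our example separates all exact procedures exponentially from a simple conservative method.

**Table 1: Notation.**

| Notation | Explanation |
|---|---|
| $N$, $d$ | Numbers of rows and variables |
| $R$, $r$ | Random missingness pattern and a realization; $R_i=1$ if $X_i$ is observed |
| $o$, $m$ | Observed and missing indices of a pattern |
| $p$, $q$ | Missingness rate and FDR level |
| $S^*$, $s$ | Non-null set and its size |
| $\Sigma$, $\Omega$, $\kappa$ | Covariance matrix, its inverse and its condition number |
| $K_j$, $k_j$ | Support of row $j$ of $\Omega$, and its size |
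| $\varepsilon_j$ | Standardized residual of $X_j$ given $X_{-j}$ |
| $\gamma$, $H_l$ | Standard normal density and its orthonormal Hermite polynomials |
| $W$, $W^{(j)}$ | Vector of statistics, and that vector with coordinate $j$ negated |

## 2 Background

We observe $N$ independent copies of $(R,X_o,Y)$. Throughout, $X\sim N(0,\Sigma)$ with $\Sigma$ known and invertible, $Y$ is real, and $R$ is independent of $(X,Y)$. A *mechanism* is therefore a probability vector on $\{0,1\}^d$. *Missingness at rate* $p\in(0,1)$ means that entries are missing independently with probability $p$.

For a variable $j$, put $w_i=\Omega_{ji}/\sqrt{\Omega_{jj}}$. The residual
$$\varepsilon_j=\sum_{i\in K_j}w_iX_i$$
is standard normal and independent of $X_{-j}$. Variable $j$ is null exactly when $\varepsilon_j$ is independent of $(X_{-j},Y)$.

Given $W\in\mathbb R^d$, the knockoff filter selects $\hat S=\{j:W_j\ge\tau\}$. Here $\tau$ is the smallest non-zero $t\in\{|W_1|,\dots,|W_d|\}$ such that
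$$1+\#\{j:W_j\le -t\}\le q\,\#\{j:W_j\ge t\},$$
and $\tau=\infty$ if there is none. If $W^{(j)}\overset d=W$ for every $j$ in a set $H$, then by [2, 3],
$$\mathbb E\,\frac{|\hat S\cap H|}{\max(1,|\hat S|)}\le q.\tag{1}$$

### 2.1 Exactness Under Missing Data

A *procedure* is any randomized measurable map from the observed data to $W\in\mathbb R^d$. It is *exact* under a mechanism if $W^{(j)}\overset d=W$ for every $\mathbb P_{Y\mid X}$ and every $j\in\mathcal H_0$.

Knockoffs with CCA are exact under every mechanism. If a response-free, row-by-row imputation keeps all null variables null, then knockoffs for the imputed distribution are exact too.

The power of an exact procedure is limited by the total variation distances $\Delta_j=\mathrm{TV}(W,W^{(j)})$:
$$\mathbb P(\hat S\ne\emptyset)\le q+\sum_{j\in S^*}\Delta_j.\tag{2}$$
To see this, multiply the coordinates of $W$ by independent fair signs. By the triangle inequality, this moves its law by at most $\sum_j\Delta_j$, and the null terms are zero. For the new vector, (1) applies with $H=\{1,\dots,d\}$ and bounds the probability of any selection by $q$.

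Call a statistic $\phi$ with values in $[-1,1]$ *calibrated for* $j$ if it has mean zero whenever $j$ is null. For an exact procedure and a Borel set $B$, the statistic
$$\phi=\mathbb P(W\in B\mid\text{data})-\mathbb P(W^{(j)}\in B\mid\text{data})$$
is calibrated. Thus any bound on $|\mathbb E\phi|$ for all calibrated statistics also bounds $\Delta_j$. It likewise bounds the excess of power over size for any test with constant null rejection probability, such as a test based on an exactly uniform p-value.

### 2.2 Signed Null Distributions

For the lower bounds, fix $j$ and write $K,k,\varepsilon$ for $K_j,k_j,\varepsilon_j$. Rescaling coordinates commutes with masking, so in these proofs we assume
$$\varepsilon(x)=\sum_{i\in K}x_i.$$

We assume that the true law has a density $f$ with respect to $dx\,\mathbb P_Y(dy)$. This holds whenever $Y$ is discrete or has a conditional density. We write $L^1$ for the corresponding space, and $\|\cdot\|$ for $L^1$, measure and operator norms. Let $\Pi_r$ be the contraction that integrates out the coordinates missing in $r$. Define the linear space
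$$\mathcal N=\{\gamma(\varepsilon(x))\,h(x_{-j},y): h\text{ integrable}\}.$$
It contains the density $f_X$ of $X$, viewed as constant in $y$. A non-negative $g\in\mathcal N$ with $\int g\,d\mathbb P_Y=f_X$ describes a response for which $j$ is null. We call it a *null density*.

For a finite signed measure $\nu$ on $\mathbb R^d$, let $\nu*g$ be convolution in $x$, and let $\nu_r$ be the image of $\nu$ under $v\mapsto v_o$. Then
$$\Pi_r(\nu*g)=\nu_r*\Pi_rg,\qquad(\nu*\nu')_r=\nu_r*\nu'_r.$$
Direct substitution also gives
$$\nu\text{ is carried by }\{v:\varepsilon(v)=t\}\quad\Longrightarrow\quad\nu*\big(\gamma(\varepsilon+t)h\big)\in\mathcal N.\tag{3}$$

The next lemma lets us compare $f$ with signed elements of $\mathcal N$, however large their norm. This is where exactness is used.

**Lemma 1.** *Let $\Phi(g)=B(g,\dots,g)$ for a bounded $N$-linear form $B$ on $L^1$, and suppose $\Phi$ vanishes on null densities. For $g\in\mathcal N$, put $g^\circ=g+f_X-\int g\,d\mathbb P_Y$. Then $\Phi(g^\circ)=0$, and for every pattern $r$,*
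$$\|\Pi_r(f-g^\circ)\|\le2\|\Pi_r(f-g)\|.$$

*Proof.* If $g/f_X$ is bounded, then $f_X+t(g^\circ-f_X)$ is a null density for all small $|t|$. Its value under $\Phi$ is a polynomial in $t$, so it also vanishes at $t=1$. Such $g$ are dense in $\mathcal N$, and continuity gives the first claim. The second follows from
$$f-g^\circ=(f-g)-\int(f-g)\,d\mathbb P_Y.\qquad\square$$

## 3 The Cost of Exact Knockoffs Without MIR

### 3.1 Unknown Missingness Mechanism

Say that rows $a$ and $b$ *cover* $j$ if $K_j\subseteq o_a\cup o_b$.

**Proposition 1.** *Suppose $\phi$ is calibrated for $j$ under every mechanism in some non-empty open subset of the simplex of mechanisms. Then, under any mechanism,*
$$|\mathbb E\phi|\le\mathbb P(\text{some rows }a\le b\text{ cover }j).$$
*At missingness rate $p$, the right side is at most $N^2(1-p^2)^{k_j}$.*

Knowing the mechanism up to a small tolerance therefore does not help. The proposition also applies to any procedure that is exact under all missing-at-random mechanisms, since these include the MCAR ones.

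Before the proof, we show that without a covering pair every response looks like a signed null.

**Lemma 2.** *Let $r_1,\dots,r_N$ be patterns such that the sets $I_a=m_a\cap K$ satisfy $I_a\cap I_b\ne\emptyset$ for all $a,b$, including $a=b$. Then for every $f\in L^1$,*
$$\inf_{g\in\mathcal N}\max_a\|\Pi_{r_a}(f-g)\|=0.$$

*Proof.* The functions $f$ with this property form a closed subspace. By Wiener's theorem [12], the translates of an integrable function span a dense subspace of $L^1(\mathbb R)$ if its Fourier transform has no zeros. It is therefore enough to treat $f=\gamma(\varepsilon+t)h$. By (3), it suffices to find $\nu$ carried by $\{\varepsilon=t\}$ with every $\nu_{r_b}$ arbitrarily close to $\delta_0$.

Let $\mathcal V_a$ be the space of vectors supported on $I_a$ with coordinate sum zero. Let $U_a$ be the centered isotropic Gaussian measure of scale $T$ on $\mathcal V_a$, which is $\delta_0$ if $\mathcal V_a=\{0\}$. Choose $i_a\in I_a$. With products denoting convolution, set
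$$\nu=\sum_{a=1}^N\delta_{te_{i_a}}\,U_a\prod_{c<a}(\delta_0-U_c).$$
This measure is carried by $\{\varepsilon=t\}$.

Fix $b$. For each $a$, choose $i\in I_a\cap I_b$ and put $v=t(e_{i_a}-e_i)\in\mathcal V_a$. Since $i$ is missing in $r_b$,
$$(\delta_{te_{i_a}}U_a)_{r_b}=(\delta_vU_a)_{r_b}.$$
Moreover, $\|\delta_vU_a-U_a\|\to0$ as $T\to\infty$. Hence $\nu_{r_b}$ differs by $o(1)$ from the projection of
$$\sum_aU_a\prod_{c<a}(\delta_0-U_c)=\delta_0-\prod_c(\delta_0-U_c).$$
That projection is $\delta_0$, because $(U_b)_{r_b}=\delta_0$. $\square$

*Proof of Proposition 1.* By averaging over row permutations, we may assume that $\phi$ is symmetric. For $\mathbf r=(r_1,\dots,r_N)$, let $\Phi_{\mathbf r}(g)$ be the integral of $\phi(\mathbf r,\cdot)$ against $\bigotimes_a\Pi_{r_a}g$. For a null density $g$ and every mechanism $\pi$ in the open set,
$$\sum_{\mathbf r}\Phi_{\mathbf r}(g)\prod_a\pi(r_a)=0.$$
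The left side is a homogeneous polynomial in $\pi$, so it vanishes identically. By symmetry, each $\Phi_{\mathbf r}(g)$ is a positive multiple of one of its coefficients. Thus every $\Phi_{\mathbf r}$ vanishes on null densities.

If $\mathbf r$ has no covering pair, Lemmas 1 and 2 give $\Phi_{\mathbf r}(f)=0$. Otherwise $|\Phi_{\mathbf r}(f)|\le1$. Averaging over $\mathbf r$ proves the first claim. At rate $p$, a union bound gives
$$N(1-p)^k+\tbinom N2(1-p^2)^k\le N^2(1-p^2)^k.\qquad\square$$

### 3.2 Known Missingness Mechanism

When the mechanism is known, biases from different patterns can cancel, and Proposition 1 no longer applies. The answer now depends on how smoothly the response varies with $X_j$.

Let $f_{-j}$ be the density of $(X_{-j},Y)$, and let $Q$ be the law with density $\gamma(\varepsilon)f_{-j}$. Assume that $\Lambda=f/(\gamma(\varepsilon)f_{-j})$ belongs to $L^2(Q)$. Its Hermite expansion and tail are
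$$\Lambda=\sum_{l\ge0}c_lH_l(\varepsilon),\qquad c_l=\mathbb E[H_l(\varepsilon)\mid X_{-j},Y],\qquad t_L^2=\sum_{l>L}\mathbb Ec_l^2.$$

**Proposition 2.** *For every $p>1/2$ there are $c,C>0$, depending only on $p$, such that every statistic calibrated for $j$ at missingness rate $p$ satisfies*
$$|\mathbb E\phi|\le CN\big(e^{-ck_j}+t_{\lfloor ck_j\rfloor}\big).$$

Most patterns now miss more than half of $K$, so Lemma 2 applies to them. However, its signed measure can be so large that the rare remaining patterns dominate the error. We need an approximation with controlled norm.

Put $J=K\setminus\{j\}$ and assume $J\neq\emptyset$. Fix $p_0\in(1/2,1)$, and call a pattern *sparse* if it misses at least $p_0|J|$ elements of $J$.

**Lemma 3.** *There are $c_0,C_0>0$, depending only on $p_0$, with the following property. For all integers $M\ge1$ and $0\le l\le c_0M$, and every $h(x_{-j},y)$ with $\|h\|\le1$, there is $g\in\mathcal N$ such that $\|g\|\le e^{C_0M}$ and*
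$$\big\|\Pi_r\big(g-\gamma(\varepsilon)H_l(\varepsilon)h\big)\big\|\le C_0e^{-c_0M}\quad\text{for every sparse }r.$$

We use two classical results.

- *Bernstein's inequality* [13, Ch. 11]. If $u\in L^1(\mathbb R)$ has Fourier transform supported in $[-A,A]$, then $\|u'\|\le A\|u\|$.
- *The Bernstein–Walsh theorem* [14, §6.3]. Let $\Gamma\subset\mathbb C$ be compact with connected complement. A function holomorphic near $\Gamma$ can be approximated uniformly on $\Gamma$ by polynomials of degree at most $n$ with error $C\theta^n$, for some $\theta\in(0,1)$.

*Proof of Lemma 3.* The case $l=0$ is immediate. Let $D=-\partial/\partial x_j$, so that
$$D^l(\gamma(\varepsilon)h)=\sqrt{l!}\,\gamma(\varepsilon)H_l(\varepsilon)h.$$
We construct a measure on $\{\varepsilon=0\}$ that acts like $D^l$ under every sparse pattern. All constants below depend only on $p_0$.

**Step 1: translations that preserve the null.** Define
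$$\mu_u=\frac1{p_0|J|}\sum_{i\in J}\delta_{u(e_j-e_i)},\qquad u\in\mathbb R.$$
These measures are carried by $\{\varepsilon=0\}$.

Fix a sparse $r$. We may assume that $r$ observes $j$, since integrating out $x_j$ is a contraction. Every missing $i$ projects to the same point $ue_j$, so
$$(\mu_u)_r=\delta_{ue_j}*(\delta_0+E_u),\qquad E_u\ge0,\qquad\|E_u\|=\rho_0:=\frac{1-p_0}{p_0}<1.\tag{4}$$
This is the only place where we need $p_0>1/2$.

Let $A\ge1$ be a bandwidth, to be chosen later. Take a smooth probability density $\psi$ supported on $|t|\le(1-\rho_0)/(2A)$, with $\|\psi'\|\le CA$, and put
$$G(u)=\int\psi(t)\,\mu_{u+t}\,dt.$$
The map $G$ is continuously differentiable in measure norm, with $\|G(u)\|\le2$ and $\|G'(u)\|\le CA$.

Let $\mathcal B$ be the Banach space of integrable functions of $(x_o,y)$ whose Fourier transform in $x_j$ vanishes outside $[-A,A]$. Write $[\nu]$ for convolution with $\nu_r$ on $\mathcal B$. These operators commute with each other and with $D$.

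On $\mathcal B$, Bernstein's inequality gives $\|D\|\le A$. Translation by $ue_j$ is the isometry $e^{uD}$, so $\|e^{uD}-I\|\le A|u|$. By (4),
$$[G(u)]=e^{uD}F(u),\qquad\|F(u)-I\|\le\rho:=\frac{1+\rho_0}2<1.$$
Thus $\log F(u)$ is defined by its power series and is uniformly bounded. Since $[G'(u)][G(u)]^{-1}=D+(\log F)'(u)$, we obtain
$$\Big\|\frac1T\int_0^T[G'(u)][G(u)]^{-1}\,du-D\Big\|\le\frac CT.\tag{5}$$

**Step 2: replacing the inverse by polynomials.** Fix $\rho'\in(\rho,1)$ and let
$$\Gamma=\{z:(1-\rho')^2\le|z|\le4,\ |\arg z|\le2\arcsin\rho'\}.$$
This set contains $(1+z_1)(1+z_2)$ whenever $|z_1|,|z_2|\le\rho'$. It omits zero, and its complement is connected because $2\arcsin\rho'<\pi$.

Apply the Bernstein–Walsh theorem to $1/z$ and take successive differences. This gives polynomials $P_n$ of degree at most $n$ such that, on $\Gamma$,
$$\sum_{n\ge0}P_n(z)=1/z,\qquad|P_n(z)|\le C\theta^n.$$
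Since $\Gamma$ is symmetric under conjugation, we may take their coefficients to be real.

The translations cancel in $[G(u)*G(-u)]=F(u)F(-u)$. Cauchy's estimates on the bidisc $|z_1|,|z_2|\le\rho'$ therefore give
$$\|P_n(F(u)F(-u))\|\le C\theta^n,\qquad\sum_nP_n(F(u)F(-u))=(F(u)F(-u))^{-1}.$$

We also need a bound before masking. The set $\Gamma$ contains the disc $|z-1|\le\rho'$, and $\|G(u)*G(-u)-\delta_0\|\le5$. Expanding $P_n$ around $1$ gives
$$\|P_n(G(u)*G(-u))\|\le CB^n,\qquad B=5/\rho',$$
where powers are convolution powers.

Now define
$$\lambda_n=\frac1T\int_0^TG'(u)*G(-u)*P_n\big(G(u)*G(-u)\big)\,du.$$
These measures are carried by $\{\varepsilon=0\}$ and do not depend on $r$. By the preceding bounds and (5),
$$\|\lambda_n\|\le CAB^n,\qquad\|[\lambda_n]\|\le CA\theta^n,\qquad\Big\|\sum_n[\lambda_n]-D\Big\|\le\frac CT.\tag{6}$$

**Step 3: taking a truncated power.** For $1\le l\le M$, put
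$$\nu=\sum_{n_1+\dots+n_l\le M}\lambda_{n_1}*\dots*\lambda_{n_l}.$$
There are at most $4^M$ terms. The omitted indices satisfy
$$\sum_{n_1+\dots+n_l>M}\theta^{n_1+\dots+n_l}\le\theta^{M/2}(1-\sqrt\theta)^{-l}.$$
Choose $T$ so large that $\|(\sum_n[\lambda_n])^l-D^l\|\le\theta^{M/2}$. By (6), one choice works for all sparse patterns. For a constant $C_1\ge1$, we conclude that
$$\|\nu\|\le(C_1A)^l(4B)^M,\qquad\|[\nu]-D^l\|\le(C_1A)^l\theta^{M/2}.\tag{7}$$

**Step 4: removing the band limit.** Let $\chi$ be a fixed smooth even cutoff, equal to one on $[-1/2,1/2]$ and supported on $[-1,1]$. Write $\gamma=\gamma_A+\tilde\gamma$, where $\hat\gamma_A(\xi)=\chi(\xi/A)e^{-\xi^2/2}$.

For $0\le i\le A^2/8$ and $|\xi|\ge A/2$,
$$|\xi|^ie^{-\xi^2/2}\le A^ie^{-A^2/16}e^{-\xi^2/4}.$$
Differentiating the Fourier transform of $\tilde\gamma^{(i)}$ costs at most a further factor $C(1+|\xi|)$ in this bound. The inequality $\|u\|_1\le C(\|\hat u\|_2+\|\hat u'\|_2)$ then gives
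$$\|\tilde\gamma^{(i)}\|\le CA^ie^{-A^2/16}.\tag{8}$$

Take $A=C_2\sqrt M$, where $C_2^2\ge8$ and $4Be^{-C_2^2/16}\le\sqrt\theta$. Set
$$g=\nu*(\gamma(\varepsilon)h)/\sqrt{l!}.$$
By (3), $g\in\mathcal N$. Since $\Pi_r(\gamma_A(\varepsilon)h)\in\mathcal B$, (7) and (8) yield
$$\begin{aligned}\sqrt{l!}\,\|\Pi_r(g-\gamma H_lh)\|&\le\|[\nu]-D^l\|\,\|\gamma_A\|+\|\nu\|\,\|\tilde\gamma\|+\|\tilde\gamma^{(l)}\|\\&\le C(C_1A)^l\theta^{M/2}.\end{aligned}$$
Finally, if $l\le c_0M$ with $c_0$ small enough, then
$$\frac{(C_1A)^l}{\sqrt{l!}}\le\Big(\frac{eC_1^2C_2^2M}l\Big)^{l/2}\le\theta^{-M/4}.$$
The error is therefore at most $C\theta^{M/4}$, and $\|g\|\le\theta^{-M/4}(4B)^M$. Adjusting $c_0$ and $C_0$ proves the lemma. $\square$

*Proof of Proposition 2.* By enlarging $C$, we may assume that $k$ is large. Take $p_0=(p+1/2)/2$. By Hoeffding's inequality, a pattern fails to be sparse with probability at most $e^{-c'(k-1)}$, where $c'=2(p-p_0)^2$. Set
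$$M=\lfloor c'(k-1)/(2C_0)\rfloor,\qquad L=\lfloor c_0M\rfloor,$$
with $c_0,C_0$ the constants of Lemma 3.

The functions $h_l=c_lf_{-j}$ satisfy $\|h_l\|\le1$, and
$$\Big\|f-\sum_{l\le L}\gamma H_lh_l\Big\|\le t_L.$$
Apply Lemma 3 to each term and add the results. This gives $g\in\mathcal N$ with
$$\begin{aligned}\mathrm{err}:=\mathbb E\|\Pi_R(f-g)\|&\le t_L+(L+1)\Big(C_0e^{-c_0M}+e^{-c'(k-1)}(e^{C_0M}+1)\Big)\\&\le t_{\lfloor ck\rfloor}+Ce^{-ck}.\end{aligned}$$

Let $\mathcal Og$ be the signed law of one observed row, with component $\mathbb P(R=r)\Pi_rg$ on pattern $r$. Apply Lemma 1 to $\Phi(g)=\int\phi\,d(\mathcal Og)^{\otimes N}$. Expanding the tensor power around the probability measure $\mathcal Of$ gives
$$|\mathbb E\phi|=|\Phi(f)-\Phi(g^\circ)|\le(1+2\,\mathrm{err})^N-1.$$
Together with $|\mathbb E\phi|\le1$, this implies $|\mathbb E\phi|\le4N\,\mathrm{err}$. $\square$

We next bound the Hermite tail for the two standard responses. Let $\sigma$ be the logistic function, and put $b=\beta_j/\sqrt{\Omega_{jj}}$.

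**Proposition 3.**

*(a) If $Y=\beta^\top X+\xi$ with independent $\xi\sim N(0,1)$, then $t_L=|b|\,\big(b^2/(1+b^2)\big)^{L/2}$.*

*(b) If $\mathbb P(Y=y\mid X)=\sigma(y\beta^\top X)$ for $y=\pm1$, then for $L\geq1$,*
$$t_L\le9\exp\Big(-\Big\lfloor\frac{\sqrt L}{4\max(1,|b|)}\Big\rfloor\Big).$$

*Proof.* Write $\beta^\top X=b\varepsilon+u$, where $u$ is a function of $X_{-j}$.

(a) The variable $Z=(Y-u)/\sqrt{1+b^2}$ is standard normal. The Gaussian pair $(\varepsilon,Z)$ is independent of $X_{-j}$ and has correlation $\varrho=b/\sqrt{1+b^2}$. Mehler's formula gives $\Lambda=\sum_l\varrho^lH_l(Z)H_l(\varepsilon)$, and the claim follows by summing a geometric series.

(b) Here $\Lambda=\sigma(y(b\varepsilon+u))/\mathbb P(Y=y\mid X_{-j})$, so $\sigma^2\le\sigma$ gives $\mathbb E_Q\Lambda^2\le2$. For real $t$ and complex $z$ with $|z-t|\le1$, we have $\operatorname{Re}(1+e^{-z})\ge(1+e^{-t})/6$. Cauchy's estimate gives $|\sigma^{(n)}(t)|\le6\,n!\,\sigma(t)$. Consequently,
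$$\sum_ll(l-1)\cdots(l-n+1)\,\mathbb Ec_l^2=\mathbb E_Q(\partial_\varepsilon^n\Lambda)^2\le72\,(n!)^2b^{2n}.$$
For $n\le L/2$, this yields $t_L\le9(|b|n\sqrt{2/L})^n$. Take $n$ to be the integer in the statement, and use $\sqrt2/4<1/e$. $\square$

Taking $N=1$ in Proposition 2 addresses the proposal in [1] to preserve only the null set. Let $\hat X$ be any randomized function of $(R,X_o)$ such that $Y\perp\hat X_j\mid\hat X_{-j}$ whenever $j$ is null. Obtain $\hat X'$ by redrawing $\hat X_j$ from its conditional law given $\hat X_{-j}$.

Under the null, $(\hat X,Y)$ and $(\hat X',Y)$ have the same law, so they define calibrated statistics as in Section 2.1. At any rate $p>1/2$, therefore,
$$\mathrm{TV}\big((\hat X,Y),(\hat X',Y)\big)\le C\big(e^{-ck_j}+t_{\lfloor ck_j\rfloor}\big).$$
For large $k_j$, an imputation that keeps null variables null must make a linear or logistic non-null variable nearly null as well.

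### 3.3 Matching Procedures

We return to the original coordinates. A *score* for $j$ is a randomized function $V_j$ of a batch of $n_0$ rows. It is *valid* under a mechanism if $V_j\overset d=-V_j$ whenever $j$ is null. Define the signal of variable $j$ and the strength of a score by
$$\alpha_j=\mathbb E[\operatorname{sgn}(Y)\varepsilon_j],\qquad\mathrm{snr}_j=\frac{(\mathbb EV_j)^2}{\mathbb EV_j^2}.$$
Since $w^\top\Sigma w=1$, for every set $I$ we have
$$\mathbb E\Big(\sum_{i\in I}w_iX_i\Big)^2\le\kappa,\qquad\sum_iw_i^2\Sigma_{ii}\le\kappa.\tag{9}$$

**Proposition 4.** *Let entries be missing at rate $p$, and let $k=\max_jk_j$. In each case below there is a score whose mean has the sign of $\alpha_j$.*

*(a) With $n_0=2\lceil(1-p^2)^{-k/2}\rceil$, the score is valid under every mechanism and has $\mathrm{snr}_j\ge c(p)\,\alpha_j^2/\kappa$, where $c(p)>0$.*

*(b) If $p\le1/2$, then with $n_0=1$ the score is valid at rate $p$ and has $\mathrm{snr}_j\ge\alpha_j^2/(4\kappa)$.*

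*Proof.* (a) Using only the patterns, choose two distinct rows $a,b$ that cover $j$, labeled so that $j\in o_a$. If there are none, set $V_j=0$. Otherwise let $I=K_j\cap o_a$ and $I'=K_j\setminus I\subseteq o_b$. Draw an independent $\varepsilon'\sim N(0,1)$ and set
$$V_j=\operatorname{sgn}(Y_a)\sum_{i\in I}w_iX_{ai}-\operatorname{sgn}(Y_b)\Big(\varepsilon'-\sum_{i\in I'}w_iX_{bi}\Big).$$

We have $\sum_Iw_iX_i=\varepsilon_j-\sum_{I'}w_iX_i$ and $j\notin I'$. If $j$ is null, the two terms of $V_j$ are therefore independent and identically distributed given the patterns. In effect, the second row supplies a knockoff for the first. This proves validity. For any response, given a covering pair, the mean is $\alpha_j$ and the second moment is at most $6\kappa$ by (9).

It remains to bound the probability of a covering pair from below. Enlarge $K_j$ to size $k$, which can only reduce this probability. Put $\pi=(1-p^2)^k$ and $n=n_0/2$, and define $a_*$ by $(1-p)^{2a_*}=1-p^2$. The inequality
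$$(1+p)\log(1+p)+(1-p)\log(1-p)>0$$
shows that $a_*<p/(1+p)$.

Let $Z$ count the covering pairs that have one row in each half of the batch and in which both rows miss at least $a_*k$ entries of $K_j$. Conditional on covering, each row misses a $\mathrm{Binomial}(k,p/(1+p))$ number of entries. Hence $\mathbb EZ\ge n^2\pi/2\ge1/2$ for $k\ge k_0(p)$.

Given a counted pair, a third row covers $j$ together with a specified member of the pair with probability at most $(1-p)^{a_*k}=\sqrt\pi$. Thus
$$\mathbb EZ^2\le(\mathbb EZ)^2+(1+2n\sqrt\pi)\,\mathbb EZ\le(\mathbb EZ)^2+5\,\mathbb EZ.$$
By Cauchy–Schwarz, $\mathbb P(Z>0)\ge1/11$. For $k<k_0$, a fixed pair covers with probability at least $(1-p^2)^{k_0}$.

(b) Retain each observed entry of $J=K_j\setminus\{j\}$ independently with probability $1/(2(1-p))$. The indicators $B_i$ of the retained entries are independent fair bits. Set
$$\begin{aligned}V_j&=R_j\operatorname{sgn}(Y)\Big(w_jX_j+2\sum_{i\in J}B_iw_iX_i\Big)\\&=R_j\operatorname{sgn}(Y)\Big(\varepsilon_j+\sum_{i\in J}(2B_i-1)w_iX_i\Big).\end{aligned}$$
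If $j$ is null, then $\varepsilon_j$ and the signs $2B_i-1$ are independent and symmetric given $(R_j,X_{-j},Y)$. This proves validity. For any response, $\mathbb EV_j=(1-p)\alpha_j$, and $\mathbb EV_j^2\le(1-p)(1+\kappa)$ by (9). $\square$

The knockoff filter needs joint symmetry, while scores are only marginally symmetric. Algorithm 1 obtains joint symmetry by screening, as in [4], and then giving each surviving variable its own rows.

> **Algorithm 1: Exact statistics from valid scores**
>
> **Input:** the data in two parts, a working rate $p$, and a signal level $\alpha$.
>
> 1. On the first part, for each $j$, let $\hat\alpha_j$ be the median of block means of $\operatorname{sgn}(Y)\sum_iR_iw_iX_i/(1-p)$.
> 2. Set $S_1=\{j:|\hat\alpha_j|\ge\alpha/2\}$.
> 3. Divide the second part evenly among the variables in $S_1$, and cut each share into batches of $n_0$ rows.
> 4. For $j\in S_1$, set $W_j=\operatorname{sgn}(\hat\alpha_j)\operatorname{sgn}(\sum V_j)$, summing over its batches. Set all other $W_j=0$.
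>
> **Output:** $W$.

**Proposition 5.** *Algorithm 1 is exact under every mechanism under which its scores are valid. Suppose further that entries are missing at rate $p$ and $s\ge1/q$. Suppose that every $j\in S^*$ has $|\alpha_j|\ge\alpha$, $\mathrm{snr}_j\ge\zeta$ and $\alpha_j\mathbb EV_j>0$. Then $\hat S=S^*$ with probability at least $1-2\eta$, using*
$$N=\Big\lceil\frac{36\kappa}{(1-p)\alpha^2}\Big\rceil\Big\lceil8\log\frac d\eta\Big\rceil+s\,n_0\Big\lceil\frac s{\eta\zeta}\Big\rceil$$
*rows. The scores may be chosen after seeing the first part.*

*Proof.* Given the first part, the $W_j$ are independent and the null ones are symmetric. This proves exactness, whether or not the working rate in Step 1 is correct.

At rate $p$, the variable in Step 1 has mean $\alpha_j$, and its second moment is at most $\kappa/(1-p)$ by (9). Use the first ceiling in $N$ as the block size and the second as the number of blocks. By Chebyshev's inequality, a block mean errs by more than $\alpha/3$ with probability at most $1/4$. By Hoeffding's inequality, all $d$ medians are within $\alpha/3$ of their targets with probability at least $1-\eta$. Null variables have $\alpha_j=0$, so on this event $S_1=S^*$ and the estimated signs are correct.

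Chebyshev's inequality now gives $\mathbb P(W_j\ne1)\le\eta/s$ for each $j\in S^*$. When $W$ is the indicator of $S^*$ and $s\ge1/q$, the filter selects $S^*$. $\square$

## 4 A Worked Example

### 4.1 Setup

Let $\Sigma=I+\mathbf 1\mathbf 1^\top/d$. Then $\Omega=I-\mathbf 1\mathbf 1^\top/(2d)$, so $\kappa=2$ and every $k_j=d$. Take $q=0.1$ and a set $S^*$ of size $s=10$, and put $U=\sum_{i\in S^*}X_i$. The response is linear or logistic in $U$, as in Proposition 3. Entries are missing at a fixed rate $p$.

Let $N^*$ be the least number of rows with which an exact procedure achieves $\mathbb P(\hat S=S^*)\ge0.9$ for every such $S^*$.

### 4.2 Results

**Proposition 6.** *As $d\to\infty$, $N^*$ has the following orders, with constants depending only on $p$. The lower bounds hold even for achieving $\mathbb P(\hat S\ne\emptyset)\ge0.2$ at a single, known $S^*$.*

| Exactness required under | Linear response | Logistic response |
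|---|---|---|
| Every mechanism | $\Theta\big((1-p^2)^{-d/2}\big)$ | $\Theta\big((1-p^2)^{-d/2}\big)$ |
| Known rate $p\le1/2$ | $O(\log d)$ | $O(\log d)$ |
| Known rate $p>1/2$ | $e^{\Theta(d)}$ | $e^{\Theta(\sqrt d)}$ |

*Proof.* For $j\in S^*$ we have $b=\Omega_{jj}^{-1/2}\in[1,\sqrt2]$, and $v=\operatorname{Var}U\in[10,20]$. The lower bounds follow from (2) and Propositions 1–3.

For the upper bounds, let $\psi(u)=\mathbb E[\operatorname{sgn}Y\mid U=u]$. In both models $\psi'$ is positive and continuous. Gaussian integration by parts gives $\alpha_j=b\,\mathbb E\psi'(U)$, which is bounded below by a positive constant. Propositions 4 and 5 now give every upper bound except the last logistic one.

For that entry we use a high-frequency score and cancel its small bias with the rare complete rows. Choose $\omega>0$ with $e^{-\omega^2b^2/2}=(1-p)^d$, so that $\omega=\Theta(\sqrt d)$. For $j\in S_1$, put $U_1=\sum_{i\in S_1}X_i$ and
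$$\phi=\operatorname{sgn}(Y)\Big[\mathbf 1\{S_1\subseteq o\}\sin(\omega U_1)-\mathbf 1\{m=\emptyset\}(1-p)^{|S_1|}\sin\big(\omega(U_1-b\varepsilon_j)\big)\Big].$$
This is observable from one row, and $|\phi|\le2$. Also, $U_1-b\varepsilon_j$ is a function of $X_{-j}$. If $j$ is null, integrating out $\varepsilon_j$ shows that the two terms have equal means. A random sign $V_j$ with conditional mean $\phi/2$ is therefore a valid score.

When $S_1=S^*$ and the response is logistic,
$$\mathbb E\phi=(1-p)^s\Big(\mathbb E[\tanh(U/2)\sin(\omega U)]+O\big((1-p)^d\big)\Big).$$
In the Gaussian integral for $\mathbb E[\tanh(U/2)e^{i\omega U}]$, move the contour to $\operatorname{Im}z=2\pi$. It crosses one pole of $\tanh(z/2)$, at $i\pi$, with residue $2$. Hence
$$\mathbb E[\tanh(U/2)\sin(\omega U)]=\frac{4\pi e^{\pi^2/(2v)}}{\sqrt{2\pi v}}\,e^{-\pi\omega}+O(e^{-2\pi\omega}).$$
For large $d$, the score thus has positive mean and $\mathrm{snr}_j\ge e^{-C\sqrt d}$. Proposition 5 completes the proof. $\square$

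For a sense of scale, take $d=700$ and $p=0.4$, the dimension and largest rate simulated in [1]. Under our design, a procedure that is exact under every mechanism makes a selection with probability at most
$$0.1+10N^2(0.84)^{700}.$$
This is below $0.11$ even at $N=10^{25}$. Once the mechanism is known, the same problem lies in the logarithmic regime.

## 5 Discussion and Relevant Work

Our lower bounds depend on which entries of $\Omega$ are non-zero, and not on their sizes. They therefore say nothing against approximate symmetry or conservative error control. For example, the set $S_1$ in Algorithm 1 contains a null variable with probability at most $\eta$, for every response. In Section 4 it recovers $S^*$ from $O(\log d)$ rows at every known rate $p<1$. For $p>1/2$ and a linear response, exact procedures need exponentially many rows for the same task.

Sparse precision matrices avoid the obstruction. The autoregressive designs simulated in [1] have $k_j\le3$, so Proposition 4(a) removes MIR there with batches of constant size. We have not optimized the dependence on $s$, determined the constants in the exponents for $p>1/2$, or treated non-Gaussian designs.

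The closest work is [1], which gives sufficient conditions and no lower bounds. Xie et al. [5] construct knockoffs with missing predictors using a parametric response model. Robinson and Lall [6] give an imputation-based conditional independence test with asymptotic guarantees. Li and Fithian [7] prove a limitation of a similar kind to ours for fixed-X knockoffs with complete data. Their obstruction comes from a large eigenvalue of the covariance of the least-squares estimator, whereas our design has condition number two. The hardness theorem of Shah and Peters [8] concerns unknown covariate distributions and does not apply under model-X. We know of no earlier sample-size lower bound covering all exact model-X procedures with missing data.

Several ideas in the proofs have earlier sources. The rate $1/2$ also marks a transition in lossy population recovery, as shown by Polyanskiy, Suresh and Wu [9], building on Moitra and Saks [10]. From that literature we take the use of signed measures, and the observation that erasure shrinks the unit disc to a disc omitting zero exactly when $p>1/2$. The transition there changes a polynomial dependence on accuracy, and the sample complexity stays bounded in the dimension. Here it separates logarithmic from exponential dependence on dimension.

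The polynomial argument for unbiased statistics goes back to Halmos [11]. The link between Wiener's theorem and bounded completeness is classical; see [15]. Step 1 of Algorithm 1 is standard inverse-probability weighting, as used in [16], combined with median-of-means.

## 6 Conclusion

For Gaussian designs under MCAR, knockoffs can remain exact without MIR, at a price set by the neighborhoods in the precision matrix. With an unknown mechanism, the best possible improvement over waiting for one complete row is to wait for two complementary rows. Knowing the mechanism removes the dependence on neighborhood size when the missingness rate is at most one half. Above one half, every exact procedure needs exponentially many rows for a linear response and stretched-exponentially many for a logistic one.
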